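\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remy}[theorem]{Remark}
\newcommand{\MHD}{\mathrm{MHD}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\E}{\mathbb{E}}

\title{The Complexity of Max Hamming Distance\\ over Every Finite Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Max Hamming Distance asks for two solutions of a constraint satisfaction
instance which differ in as many of its $n$ variables as possible. A variable
is free if it does not take the same value in all solutions, so the number of
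free variables is an obvious upper bound. We prove that, unless P${}={}$NP,
the problem is solvable in polynomial time for a finite constraint language
over a finite domain if and only if the free variables can be recognised in
polynomial time and this bound is attained on every instance. A single
instance which misses the bound rules out even an approximation scheme. We
also determine which languages admit a constant-factor approximation; for all
others, approximation within $n^{1/3-\varepsilon}$ is NP-hard. Crescenzi and
Rossi gave such a classification for the Boolean domain.

Hoi, Jain and Stephan asked whether counting the pairs of solutions at each
distance comes for free with finding the maximum. We settle the
polynomial-time version of this question for every finite language. Counting
takes polynomial time if the language has a Mal'tsev polymorphism which always
returns its first or last argument, and it is \#P-hard otherwise.
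\end{abstract}

\section{Introduction}

\noindent
An instance of a constraint satisfaction problem (CSP) consists of $n$
variables over a finite domain and a list of constraints on them. Fixing a
finite set $\Gamma$ of permitted relations, called the constraint language,
gives problems such as 2SAT, graph $3$-colouring and Exact 3-Satisfiability
(X3SAT). For every language it is known whether satisfiability is in P or
NP-complete, by the work of Bulatov \cite{Bul17} and Zhuk \cite{Zhu20}.
Bulatov \cite{Bul13} and Dyer and Richerby \cite{DR13} obtained the
corresponding classification for counting solutions.

In applications one often wants alternatives which are substantially different
from each other \cite{HHOW05}. The basic problem of this kind is Max Hamming
Distance: find two solutions which differ in as many variables as possible.
More detailed information is given by the \emph{HD-polynomial}, in which the
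coefficient of $u^k$ is the number of ordered pairs of solutions at distance
$k$. Its degree is the maximum distance.

Crescenzi and Rossi \cite{CR02} introduced Max Hamming Distance and classified
its approximability for Boolean languages. Much of the later work concerns
exponential algorithms. Angelsmark and Thapper \cite{AT04} treated general
CSPs, Dahll\"of \cite{Dah05} treated exact satisfiability, and Austrin,
Bercea, Goswami, Limaye and Srinivasan \cite{ABGLS24} obtained time $O^*(2^n)$
for $k$-SAT. Hoi, Jain and Stephan \cite{HJS19} computed the whole
HD-polynomial of an X3SAT instance in time $O(1.3298^n)$. They asked whether
every good algorithm for the maximum also provides these counts. Recent
preprints report subexponential counting algorithms for constraints of bounded
arity (see \cite{Ring26}), which would supersede such bounds asymptotically.
They do not tell us which cases take polynomial time. That question and its
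parameterised version were studied for particular Boolean classes in
\cite{GIKKOS24,GS26,MMR24}. We know of no earlier explicit classification for
a domain with three or more values.

This paper classifies both problems for all finite languages over all finite
domains. We do not assume that the language contains equality or constants.
Call a variable \emph{free} if two solutions differ on it. Let $\rho(\Gamma)$
be the infimum, over all instances with a free variable, of the maximum
distance divided by the number of free variables. Recognising free variables
is either NP-hard or in P. In the first case Max Hamming Distance is NP-hard
to approximate within $n^{1-\varepsilon}$. In the second case
$\rho(\Gamma)$ determines the complexity (Theorem~\ref{th:max}):
\begin{itemize}
\item If $\rho(\Gamma)=1$, an optimal pair can be found in polynomial time.
\item If $0<\rho(\Gamma)<1$, there is a constant-factor approximation, but
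approximation within some factor larger than $1$ is NP-hard.
\item If $\rho(\Gamma)=0$, approximation within $n^{1/3-\varepsilon}$ is
NP-hard.
\end{itemize}
The main point is the hardness for $\rho(\Gamma)<1$. Many optimisation
problems on CSPs are solved by minimum cuts or linear programming, which weigh
one variable against another. Our result says that, unless P${}={}$NP, Max
Hamming Distance is tractable only for languages in which no such trade-off
ever arises.

For the HD-polynomial we give a dichotomy between polynomial time and
\#P-hardness, which depends on one ternary operation
(Theorem~\ref{th:count}). This answers the question of Hoi, Jain and Stephan
at the level of polynomial time. It does not compare the superpolynomial
running times of the two problems for X3SAT itself.

Section~\ref{se:compare} relates the proofs to known methods and credits the
ideas taken from them.

\section{Basic Approach}

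\noindent
Write $\MHD(\phi)$ for the maximum distance between two solutions of an
instance $\phi$, and $\fr(\phi)$ for the number of its free variables. Both
are $0$ if $\phi$ has no solution. Clearly $\MHD(\phi)\le\fr(\phi)$.

\begin{example}\label{ex:clause}
A single X3SAT clause $(v_1,v_2,v_3)$ has three solutions:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $v_1$ & $v_2$ & $v_3$ \\ \hline
$x$ & $1$ & $0$ & $0$ \\ \hline
$y$ & $0$ & $1$ & $0$ \\ \hline
$z$ & $0$ & $0$ & $1$ \\ \hline
\end{tabular}
\end{center}
The HD-polynomial is $6u^2+3$. All three variables are free, but the maximum
distance is $2$.
\end{example}

\noindent
All three ranges of $\rho$ occur. For implications and constants $\rho=1$, as
the least and the greatest solution differ on all free variables. For linear
equations modulo $2$ in at most three variables $\rho=1/2$: two random
solutions differ on each free variable with probability $1/2$, and Hadamard
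codes show that this is optimal. For 2SAT, the clauses $\neg v\vee\neg v'$ on
all pairs of variables show that $\rho=0$.

The algorithms for the maximum first collect a short list of solutions which
exhibits all free variables. They then merge these solutions by operations
which preserve the constraints.

For the main hardness result, suppose that $\MHD(\psi)<\fr(\psi)$ for one
instance $\psi$. Take an optimal pair $x,y$ and a solution $z$ which changes a
variable on which $x$ and $y$ agree. The variables on which exactly two of
$x,y,z$ agree fall into three groups, which behave like the three columns in
Example~\ref{ex:clause}. However, $\psi$ may have many other solutions, so
this does not give a reduction directly. Instead we glue copies of $\psi$
together in all possible ways. Either the resulting instances are hard to
approximate, or pairs of solutions can be averaged by a random cyclic
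operation without losing distance in expectation. We show that such an
operation would combine the pairs $(y,z)$, $(x,z)$ and $(x,y)$ into one pair
which differs wherever one of them does. That pair would be better than
$(x,y)$.

For counting, the known hardness criterion gives one identity which involves
all variables of an instance together. Its derivative at $u=1$ leads to a
vanishing sum of squares, and hence to a separate identity for each variable.
These identities let us build the required operation one entry at a time.

\section{Classification of Max Hamming Distance}\label{se:max}

\noindent
Fix a domain $D$ with $d\ge2$ elements and a finite set $\Gamma$ of relations
on $D$. An instance $\phi$ has a set $V$ of $n$ variables and constraints
$R(v_1,\ldots,v_k)$ with $R\in\Gamma$, where variables may be repeated. The
value of a solution $x$ at $v$ is $x_v$. Operations are applied to tuples
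coordinate by coordinate. Hardness refers to polynomial-time Turing
reductions. Our algorithms produce pairs of solutions, while hardness of
approximation within $r$ already holds for computing a number between
$\MHD(\phi)/r$ and $\MHD(\phi)$.

\begin{definition}
\begin{enumerate}[(a)]
\item $\rho(\Gamma)$ is the infimum of $\MHD(\phi)/\fr(\phi)$ over all
instances with $\fr(\phi)>0$.
\item $\Free(\Gamma)$ is the problem of deciding whether a given variable of a
given instance is free. A nonempty list of solutions is \emph{complete} if
every free variable takes at least two values on it.
\item A \emph{polymorphism} is an operation $f:D^k\to D$ under which every
relation of $\Gamma$ is closed. It maps any $k$ solutions of an instance to a
solution. An operation is \emph{cyclic} if
$f(a_1,a_2,\ldots,a_k)=f(a_2,\ldots,a_k,a_1)$ for all arguments.
\item The \emph{indicator instance} has the variable set $D^3$. For all
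$R\in\Gamma$ and $r,r',r''\in R$, it imposes $R$ on the variables
$(r_1,r'_1,r''_1),(r_2,r'_2,r''_2),\ldots$ Its solutions are exactly the
ternary polymorphisms, which include the projections $\pi_1,\pi_2,\pi_3$.
\item A \emph{conflict relation} of $\Gamma$ is the projection of the solution
set of some instance onto two variables, provided that for some $a\neq b$ it
contains $(a,a)$, $(a,b)$ and $(b,a)$, but no pair $(a',a')$ with $a'\ne a$.
\end{enumerate}
\end{definition}

\noindent
The reductions will use weights $w:V\to\{0,1,2,\ldots\}$. Let $\MHD_w(\phi)$
be the largest total weight of the variables on which two solutions differ.
Weights can be removed even when equality is not available.

\begin{propo}\label{pr:weights}
Given $\phi$, $w$ and an integer $K\ge1$, one can construct, in time
polynomial in $|\phi|$, $K$ and $w(V)$, an instance $\phi'$ with $Kw(V)+n$
variables such that
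$$K\cdot\MHD_w(\phi)\le\MHD(\phi')\le K\cdot\MHD_w(\phi)+n.$$
\end{propo}

\begin{proof}
Replace each variable $v$ by $Kw(v)+1$ copies. Impose each constraint for
every choice of one copy of each of its variables. A solution of $\phi$ gives
a solution of $\phi'$ in which all copies of a variable agree. Conversely,
given two solutions of $\phi'$, select one copy of each variable, taking a
copy on which they differ whenever there is one. The restrictions to the
selected copies are two solutions of $\phi$. Hence
$\MHD(\phi')=\MHD_{Kw+1}(\phi)$.
\end{proof}

\noindent
The analysis has four cases, of which the first applicable one is used.

\medskip\noindent
{\bf Outline of the Classification}
\begin{description}
\item[Case 1.] $\Free(\Gamma)$ is not in P. Then the problem is hard to
approximate. In the remaining cases we can compute a complete list.
\item[Case 2.] $\Gamma$ has a conflict relation. Then $\rho(\Gamma)=0$, and we
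reduce from Independent Set.
\item[Case 3.] $\rho(\Gamma)=1$. Then a complete list can be merged into an
optimal pair.
\item[Case 4.] Otherwise, (i) a complete list can be merged into a pair which
is optimal up to a constant factor, and (ii) approximation within some smaller
factor is NP-hard.
\end{description}

\subsection{Case 1}

\noindent
Variables which are not free are usually called frozen. Their recognition was
studied by Jonsson and Krokhin \cite{JK04}. We use the CSP dichotomy
\cite{Bul17,Zhu20}: for every finite language, satisfiability is NP-complete
or in P. In the latter case a solution can also be found in polynomial time
\cite{Coh04}.

\begin{propo}\label{pr:free}
$\Free(\Gamma)$ is NP-hard or in P. If it is NP-hard, then so is approximating
$\MHD$ within $n^{1-\varepsilon}$, for every $\varepsilon>0$. If it is in P,
then in polynomial time one can decide whether an instance is satisfiable and,
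if so, compute a complete list.
\end{propo}

\begin{proof}
Let $P=\{(a,b)\in D^2:a\ne b\}$. Define a language $\Gamma'$ on $P\times D^2$
as follows. For each $R\in\Gamma$ it has the relation consisting of the tuples
$((\tau,r_i,r'_i))_i$ with $\tau\in P$ and $r,r'\in R$. It also has the unary
relation $M=\{((a,b),a,b):a\neq b\}$. A variable $v$ is free in $\phi$ if and
only if $\phi$, read over $\Gamma'$, is satisfiable together with $M(v)$. Any
such solution provides two solutions of $\phi$ which differ on $v$.

Conversely, consider a connected instance over $\Gamma'$. In a solution, all
variables have the same component $\tau$. So the variables constrained by $M$
have equal values and can be identified. If there are none, add an isolated
one. Satisfiability is now a single question to $\Free(\Gamma)$. Treating
components separately, we see that $\Free(\Gamma)$ is equivalent to
satisfiability over $\Gamma'$. This gives the dichotomy and the complete list.
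Satisfiability of $\phi$ is tested, and a first solution found, by asking
about a new isolated variable.

Finally, give $v$ weight $1$ and all other variables weight $0$, and apply
Proposition~\ref{pr:weights} with $K=n^t$ for an integer $t>1/\varepsilon$.
The new instance has $n^t+n$ variables. Its maximum distance is at least $n^t$
if $v$ is free and at most $n$ otherwise. For large $n$ the ratio exceeds
$(n^t+n)^{1-\varepsilon}$.
\end{proof}

\subsection{Case 2}

\begin{propo}\label{pr:conflict}
If $\Gamma$ has a conflict relation, then $\rho(\Gamma)=0$ and approximating
$\MHD$ within $n^{1/3-\varepsilon}$ is NP-hard for every $\varepsilon>0$.
\end{propo}

\begin{proof}
Let $G$ be a graph with $m$ vertices and independence number $\alpha$. Use the
vertices as variables, and impose the conflict relation on every edge by a
fresh copy of its defining instance. This gives an instance $\phi$ with
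$K=O(m^2)$ variables. Give weight $1$ to the vertices and weight $0$ to the
other variables.

Assigning $b$ to any independent set and $a$ to the remaining vertices extends
to a solution. Conversely, in any solution the vertices with a fixed value
other than $a$ are independent. Hence
$\alpha\le\MHD_w(\phi)\le2(d-1)\alpha$. Proposition~\ref{pr:weights} gives an
instance $\phi'$ with $O(m^3)$ variables and
$$K\alpha\le\MHD(\phi')\le2dK\alpha.$$
All copies of vertices are free, so $\fr(\phi')\ge Km$. Complete graphs
therefore show that $\rho(\Gamma)=0$. The hardness follows because
approximating $\alpha$ within $m^{1-\varepsilon}$ is NP-hard for every
$\varepsilon>0$ \cite{Zuc07}.
\end{proof}

\subsection{Case 3}

\begin{propo}\label{pr:one}
$\rho(\Gamma)=1$ if and only if $\Gamma$ has two ternary polymorphisms which
differ on every nonconstant triple. In this case an optimal pair can be
computed from a complete list in polynomial time.
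\end{propo}

\begin{proof}
The projections show that every nonconstant triple is a free variable of the
indicator instance. So if $\rho(\Gamma)=1$, two of its solutions differ on all
these triples.

Conversely, let $f,f'$ be such polymorphisms, and let $x,y$ be solutions of an
instance. If they agree on a free variable $v$, take $z$ from a complete list
with $z_v\ne x_v$. The solutions $f(x,y,z)$ and $f'(x,y,z)$ differ on $v$ and
wherever $x$ and $y$ differ. After at most $n$ such steps the pair differs on
all free variables.
\end{proof}

\subsection{Case 4}

\subsubsection*{(i) The approximation algorithm}

\begin{propo}\label{pr:approx}
Suppose that $\Gamma$ has no conflict relation. From a complete list for
$\phi$ one can compute, in polynomial time, two solutions at distance at least
$\fr(\phi)/(d2^d)$. In particular, $\rho(\Gamma)\ge1/(d2^d)$.
\end{propo}

\begin{proof}
For $a\ne b$, project the solutions of the indicator instance onto the
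variables $(a,b,a)$ and $(a,a,b)$. The result contains $(a,a)$, $(b,a)$ and
$(a,b)$. As it is not a conflict relation, some polymorphism $f$ satisfies
\begin{equation}\label{eq:noconflict}
f(a,b,a)=f(a,a,b)\ne a.
\end{equation}

Let the complete list be $x,z^1,\ldots,z^m$. The type of a free variable $v$
is $(a,S)$, where $a=x_v$ and $S=\{x_v,z^1_v,\ldots,z^m_v\}$; note that
$|S|\ge2$. There are at most $d2^{d-1}$ types. Fix the most frequent type
$(a,S)$, and let $W$ be the set of its variables. It suffices to find a
solution which differs from $x$ on at least half of $W$.

If a unary polymorphism moves $a$, we apply it to $x$. So assume that every
polymorphism maps $(a,\ldots,a)$ to $a$. An \emph{$a$-map} is an operation
obtained from a polymorphism by fixing its first argument to $a$. The $a$-maps
include the projections and the constant $a$, and they are closed under
composition. Using $x$ as the first argument, we can apply an $a$-map to
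solutions and obtain a solution with the intended values on $W$.

We construct a binary $a$-map $g$ and a nonempty set $S'\subseteq S-\{a\}$
such that
\begin{enumerate}[(A)]
\item $g(s,t)=s$ whenever $s$ is in the range of $g$ and $t\in S-S'$;
\item $g(a,t)\ne a$ for all $t\in S'$.
\end{enumerate}
Among the unary $a$-maps which are not constant on $S$, choose $e$ with
$|e(S)|$ smallest. Put $S'=\{t\in S:e(t)\ne a\}$ and fix $t_0\in S'$. For
$b,b'\in D-\{a\}$, write $b\to b'$ if a unary $a$-map sends $b$ to $b'$. This
relation is reflexive and transitive. Hence there is a unary $a$-map $h$ such
that $b=h(e(t_0))$ differs from $a$ and $b\to b'$ always implies $b'\to b$.

Take $f$ as in (\ref{eq:noconflict}) for this $b$. Since $b\to f(a,b,a)$, a
unary $a$-map $h'$ sends $f(a,b,a)$ back to $b$. Thus
$g_0(s,t)=h'(f(a,s,t))$ satisfies $g_0(b,a)=g_0(a,b)=b$. Let
$\tau(s)=g_0(s,a)$, choose $k\ge1$ with $\tau^{2k}=\tau^k$, and put
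$$g(s,t)=\tau^{2k-1}\bigl(g_0(s,h(e(t)))\bigr).$$
If $e(t)=a$, then $g(s,t)=\tau^k(s)$. The range of $g$ lies in the range of
$\tau^k$, on which $\tau^k$ is the identity. This proves (A). Next,
$g(a,a)=a$ and $g(a,t_0)=b$. So $t\mapsto g(a,t)$ is a unary $a$-map of the
form $h''\circ e$ which is not constant on $S$. By the choice of $e$, the map
$h''$ is injective on $e(S)$. This proves (B).

Now start with $y=x$. For $j=1,\ldots,m$, toss a fair coin and either keep $y$
or replace it by $g(y,z^j)$. Consider $v\in W$. The value $y_v$ is always in
the range of $g$. Let $j$ be the last index with $z^j_v\in S'$. By (A), $y_v$
does not change after step $j$. If $y_v\ne a$ before step $j$, then keeping
$y$ preserves this. If $y_v=a$, then applying $g$ changes it, by (B). So at
the end $y_v\ne a$ with probability at least $1/2$.

Given the first coin tosses, this probability can be computed for each $v$ by
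dynamic programming over the $d$ possible values of $y_v$. The method of
conditional expectations therefore makes the algorithm deterministic.
\end{proof}

\subsubsection*{(ii) Hardness whenever $\rho(\Gamma)<1$}

\noindent
This part assumes only that some instance $\psi$, with variable set $V$,
satisfies $\MHD(\psi)<\fr(\psi)$. It uses one known result.

\begin{fact}[Barto and Kozik \cite{BK12}; Jonsson, Krokhin and Kuivinen
\cite{JKK09}]\label{fa:gap}
Let $O$ be a relation on a finite set $C$, and let $p>|C|$ be a prime. If $O$
has no cyclic polymorphism of arity $p$, then for some $\delta>0$ it is
NP-hard to distinguish satisfiable instances over $\{O\}$ from those in which
every assignment violates at least a fraction $\delta$ of the constraints.
\end{fact}

\noindent
Indeed, the core of $O$ has no such polymorphism either. By \cite{BK12}, its
algebra of idempotent polymorphisms has no Taylor operation. Equivalently,
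this algebra has a nontrivial factor whose operations are all projections
\cite{BJ01}. Theorem~3.6 and Lemma~2.11 of the arXiv version of \cite{JKK09}
then give the gap.

We regard the variables of $\psi$ as \emph{sorts}. Let $R$ consist of the
tuples $((s_v,t_v))_{v\in V}$, where $s$ and $t$ are solutions of $\psi$. Let
$B_v$ be the projection of $R$ onto $v$. The sets $B_v$ for different sorts
are treated as disjoint. The \emph{cost} $\gamma(b)$ of $b\in B_v$ is $1$ if
its two components are equal and $0$ otherwise.

\begin{definition}
\begin{enumerate}[(a)]
\item A \emph{network} consists of nodes and blocks. Each node has a sort and
a nonnegative integer weight. Each block contains one node of every sort, and
every node lies in some block. A \emph{labelling} gives each node of sort $v$
a label in $B_v$ such that every block receives a tuple of $R$. Its cost is
the weighted sum of the costs of the labels.
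\item An operation of arity $k$ now consists of a map $B_v^k\to B_v$ for each
sort $v$. It is \emph{admissible} if $R$ is closed under it. It is
\emph{safe} if, in addition, its value has cost $0$ whenever all its arguments
have cost $0$.
\end{enumerate}
\end{definition}

\noindent
Placing a copy of $\psi$ on every block turns a network into a weighted
instance over $\Gamma$. The labellings are exactly its pairs of solutions, so
\begin{equation}\label{eq:network}
\MHD_w=\text{total weight}-\text{minimum cost of a labelling}.
\end{equation}

Safe operations are closed under composition. Choose a safe unary operation
$e$ whose range $C=\bigcup_vC_v$ is as small as possible. Replacing $e$ by a
power, we may assume that $e$ is the identity on $C$. As costs are $0$ or $1$,
applying $e$ never increases the cost of a labelling. So (\ref{eq:network})
remains true if only labels in $C$ are allowed. From now on all labellings and
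operations are on $C$, and $R$ is replaced by $R\cap\prod_vC_v=e(R)$. Two
properties follow.
\begin{enumerate}[(P1)]
\item Every safe unary operation on $C$ is a bijection. Otherwise its
composition with $e$ would have a smaller range.
\item Every $a\in C$ is an entry of some tuple of $R$. Returning the entries
of this tuple, whatever the arguments are, gives an admissible operation
$\kappa_a$ of any desired arity.
\end{enumerate}

Fix an odd prime $p>|C|^2$. An \emph{averaging} is a randomly chosen
admissible cyclic operation $F$ of arity $p$ such that
$$\E\,\gamma(F(b_1,\ldots,b_p))\le\frac1p\sum_{i=1}^p\gamma(b_i)$$
for all $b_1,\ldots,b_p$ of the same sort.

\begin{propo}\label{pr:gap}
If there is no averaging, then approximating $\MHD$ within $1+\varepsilon$ is
NP-hard for some $\varepsilon>0$.
\end{propo}

\begin{proof}
Let $\mathcal N$ be the network whose nodes of sort $v$ are the tuples
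$\bar b\in C_v^p$. For all $r^1,\ldots,r^p\in R$ it has the block
$((r^1_v,\ldots,r^p_v))_{v\in V}$. By (P2), every node lies in a block. The
labellings are the admissible operations of arity $p$, and by (P2) some of
them are cyclic. As there is no averaging, the minimax theorem gives
nonnegative integer weights $w$ such that every cyclic labelling $f$ satisfies
$$\sum_{\bar b}w(\bar b)\,\gamma(f(\bar b))>
\sum_{\bar b}w(\bar b)\cdot\frac1p\sum_i\gamma(b_i).$$
Rotating the argument of $w$ changes neither side. Summing over all rotations,
we may therefore assume that $w$ is invariant under rotation. The right side
is then the cost of a projection.

Let $O$ be the set of labellings of minimum cost $\mu$. It contains no cyclic
operation, and it is closed under rotating the arguments. In particular, $\mu$
is smaller than the total weight $w_0$. View $O$ as a relation on $C$ with one
position for each node. A cyclic polymorphism of $O$ of arity $p$, applied to
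the $p$ rotations of a member of $O$, would give a cyclic member of $O$. So no
such polymorphism exists, and Fact~\ref{fa:gap} applies.

Take an instance over $\{O\}$ with $m$ constraints, in which every variable
occurs. If a variable occurs in positions of different sorts, the instance is
unsatisfiable. Otherwise place a copy of $\mathcal N$ on the variables of each
constraint, and add up the weights at each variable. In a labelling of the
resulting network, a copy contributes $\mu$ to the cost if its constraint is
satisfied, and at least $\mu+1$ if not. By (\ref{eq:network}), the two cases
of Fact~\ref{fa:gap} give $\MHD_w=m(w_0-\mu)$ and
$\MHD_w\le m(w_0-\mu-\delta)$ respectively.

There are $O(m)$ variables. For a large constant $K$,
Proposition~\ref{pr:weights} thus gives an instance whose maximum distance is
at least $Km(w_0-\mu)$ in the first case and at most $Km(w_0-\mu-\delta/2)$ in
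the second.
\end{proof}

\noindent
It remains to show that an averaging cannot exist. In the next two
propositions, suppose that $F$ is one. We consider only outcomes of $F$ which
have positive probability; all of them are safe.

For an admissible operation $f$ of arity $k$, let $\Phi(f)$ be the sum of
$\gamma(f(\bar b))$ over all $k$-tuples $\bar b$ whose entries have the same
sort and cost $0$. This is an integer between $0$ and $|C|^k$, and it is $0$
exactly when $f$ is safe. If $f_1,\ldots,f_p$ are admissible of arity $k$,
then so is their composition $F(f_1,\ldots,f_p)$, and
\begin{equation}\label{eq:phi}
\E\,\Phi(F(f_1,\ldots,f_p))\le\frac1p\sum_i\Phi(f_i).
\end{equation}

\begin{propo}\label{pr:rigid}
The identity is the only safe unary operation, and there is a safe commutative
binary operation.
\end{propo}

\begin{proof}
Let $g$ be a safe unary operation and let $a\in C$. By (P1), $g^k(a)=a$ for
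some $k$ with $1\le k\le|C|$. Let $\ell$ be the largest multiple of $k$ which
is at most $p$. Put $f_i=g^{i-1}$ for $1\le i\le\ell$ and $f_i=\kappa_a$ for
$\ell<i\le p$. Then $f_i(g(a))=f_{i+1}(a)$ for all $i$, with indices taken
modulo $p$. As $F$ is cyclic, $h=F(f_1,\ldots,f_p)$ always satisfies
$h(g(a))=h(a)$. By (\ref{eq:phi}), $\E\,\Phi(h)\le|C|^2/p<1$. So some outcome
$h$ is safe, and hence injective by (P1). Thus $g(a)=a$.

Next let $a,b\in C$ have the same sort. Let $f_1,\ldots,f_{p-1}$ be the binary
projections $\pi_1,\pi_2,\ldots,\pi_1,\pi_2$, and let $f_p=\kappa_a$. Then
$f_i(b,a)=f_{i+1}(a,b)$ for all $i$ modulo $p$. Again the right side of
(\ref{eq:phi}) is at most $|C|^2/p<1$. So there is a safe binary operation
$h_{a,b}$ with $h_{a,b}(a,b)=h_{a,b}(b,a)$.

Now choose a safe binary operation $f$ which commutes on as many pairs as
possible. Suppose that $a=f(s_0,t_0)$ differs from $b=f(t_0,s_0)$. The safe
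operation $(s,t)\mapsto h_{a,b}(f(s,t),f(t,s))$ commutes on $(s_0,t_0)$ and on
every pair on which $f$ commutes. This contradicts the choice of $f$.
\end{proof}

\noindent
In particular, every outcome of $F$ satisfies $F(b,\ldots,b)=b$.

Call a subset of a product of some of the sets $C_v$ \emph{stable} if it is
closed under all outcomes of $F$. Call a real function $\theta$ on such a
product \emph{convex} if
$\E\,\theta(F(s_1,\ldots,s_p))\le\frac1p\sum_i\theta(s_i)$ for all arguments.
Nonnegative combinations of convex functions are convex. The minimisers of a
convex function on a stable set form a stable set. For $a,b\in C_v$, put
$$\theta_a(b)=\min\{\Phi(h):h\text{ is admissible and unary, and }h(a)=b\}.$$
The minimum exists by (P2). It is $0$ exactly for $b=a$, by
Proposition~\ref{pr:rigid}. Applying (\ref{eq:phi}) to operations which attain
the minima at $b_1,\ldots,b_p$ shows that $\theta_a$ is convex. Summing over
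coordinates, we get for every tuple $a$ a convex function $\theta_a$ which is
$0$ at $a$ and positive elsewhere.

\begin{propo}\label{pr:median}
Let $X_1,X_2,X_3$ and $T\subseteq X_1\times X_2\times X_3$ be stable. If $T$
contains $(b_1,a_2,a_3)$, $(a_1,b_2,a_3)$ and $(a_1,a_2,b_3)$, then it
contains $(a_1,a_2,a_3)$.
\end{propo}

\begin{proof}
Take a counterexample with $|X_1|+|X_2|+|X_3|$ smallest. Then $a_i\ne b_i$ for
all $i$. We first show that $X_i=\{a_i,b_i\}$. By symmetry, it suffices to
rule out $|X_1|\ge3$.

Consider the elements $s\in X_1$ for which $T$ has members of both forms
$(s,a_2,\cdot)$ and $(s,\cdot,a_3)$. They form a stable set which contains
$a_1$ and $b_1$. Restricting $T$ to this set leaves a counterexample, so by
minimality the set is all of $X_1$. Let $Y=\{s:(s,a_2,a_3)\in T\}$, so that
$b_1\in Y$ and $a_1\notin Y$. Suppose that a stable set $X'\subseteq X_1$
meets both $Y$ and $X_1-Y$. Then the restriction of $T$ to $X'$ is again a
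counterexample, with any $s\in X'-Y$ in place of $a_1$. Hence $X'=X_1$.

If $|X_1|\ge3$, one of the sets $Y$ and $X_1-Y$ has two different elements
$s,s'$. Let $t$ belong to the other set. For $\lambda\in[0,1]$, let
$M_\lambda$ be the set of minimisers of
$(1-\lambda)\theta_t+\lambda\theta_s$ on $X_1$. Each $M_\lambda$ is stable,
$M_0=\{t\}$ and $M_1=\{s\}$. The values $\lambda$ for which $M_\lambda$ meets
$Y$ form a nonempty closed subset of $[0,1]$, and so do those for which it
meets $X_1-Y$. These two sets cover the interval, so they intersect. At a
common point we have $M_\lambda=X_1$ and $0<\lambda<1$. The function
$(1-\lambda)\theta_t+\lambda\theta_s$ is then constant on $X_1$, so $s$ is the
unique maximiser of $\theta_t$ on $X_1$. The same argument applies to $s'$,
which is a contradiction.

Thus $X_i=\{a_i,b_i\}$ for all $i$. Apply $F$ to $j$ consecutive copies of
$b_i$ and $p-j$ copies of $a_i$. As $F$ is cyclic, the position of the copies
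of $b_i$ does not matter. Let $G_i(j)$ be $1$ if the result is $b_i$, and $0$
if it is $a_i$. The convexity of $\theta_{a_i}$ gives $\E\,G_i(j)\le j/p$.

For $j_1+j_2+j_3=p$, apply $F$ to $j_1$, $j_2$ and $j_3$ consecutive copies of
the three given members of $T$. The result lies in $T$, so it is not
$(a_1,a_2,a_3)$. Hence $\sum_iG_i(j_i)\ge1$. The expectation of this sum is at
most $1$, so every outcome satisfies the X3SAT clause
$$G_1(j_1)+G_2(j_2)+G_3(j_3)=1.$$
Comparing the clauses for $(j+1,0,p-j-1)$ and $(j,1,p-j-1)$ gives
$G_1(j+1)-G_1(j)=G_2(1)-G_2(0)$ for $0\le j<p$. Summing over $j$, we obtain
$1=G_1(p)-G_1(0)=p\,(G_2(1)-G_2(0))$, which is impossible.
\end{proof}

\begin{propo}\label{pr:hard}
If $\rho(\Gamma)<1$, then approximating $\MHD$ within $1+\varepsilon$ is
NP-hard for some $\varepsilon>0$.
\end{propo}

\begin{proof}
Take $\psi$ as above. By Proposition~\ref{pr:gap}, it suffices to derive a
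contradiction from an averaging. Let $f$ be the commutative operation of
Proposition~\ref{pr:rigid}. For solutions $s,t$ of $\psi$, let $[s,t]\in R$ be
the tuple with the entries $f(e(s_v,t_v),e(t_v,s_v))$. The entry at $v$
depends only on the set $\{s_v,t_v\}$, and it has cost $0$ if $s_v\ne t_v$.

Let $x,y$ be solutions of $\psi$ at maximum distance. They agree on some free
variable; let $z$ be a solution with a different value there. Let $W_0$ be the
set of variables on which $x,y,z$ take three different values. Let $W_1$,
$W_2$ and $W_3$ be the sets on which $x_v\ne y_v=z_v$, $y_v\ne x_v=z_v$ and
$z_v\ne x_v=y_v$ respectively. Then $W_3\ne\emptyset$ and
$\MHD(\psi)=|W_0|+|W_1|+|W_2|$.

For $i=1,2,3$, put $X_i=\prod_{v\in W_i}C_v$, which has one element if $W_i$
is empty. Take the tuples of $R$ which have cost $0$ throughout $W_0$, and let
$T$ be their projection onto $X_1\times X_2\times X_3$. It is stable, since
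the outcomes of $F$ are safe. The tuples $[y,z]$, $[x,z]$ and $[x,y]$ give
members $(b_1,a_2,a_3)$, $(a_1,b_2,a_3)$ and $(a_1,a_2,b_3)$ of $T$, where all
entries of $a_1,a_2,a_3$ have cost $0$. By Proposition~\ref{pr:median}, some
tuple of $R$ has cost $0$ throughout $W_0\cup W_1\cup W_2\cup W_3$. This tuple
is a pair of solutions of $\psi$ at distance greater than $\MHD(\psi)$, a
contradiction.
\end{proof}

\subsection{Overall Complexity of Max Hamming Distance}

\noindent
Proposition~\ref{pr:free} either gives hardness or supplies a complete list.
By Propositions~\ref{pr:conflict} and~\ref{pr:approx}, $\rho(\Gamma)=0$ holds
exactly when $\Gamma$ has a conflict relation, and otherwise
$\rho(\Gamma)\ge1/(d2^d)$. Propositions~\ref{pr:one} and~\ref{pr:hard} divide
the remaining languages. Together they prove the following theorem.

\begin{theorem}\label{th:max}
Let $\Gamma$ be a finite constraint language over a domain with $d\ge2$
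elements. Then $\Free(\Gamma)$ is NP-hard or in P. If it is NP-hard, then so
is approximating $\MHD$ within $n^{1-\varepsilon}$, for every
$\varepsilon>0$. If it is in P, then exactly one of the following holds.
\begin{enumerate}[\rm(a)]
\item $\rho(\Gamma)=1$. For satisfiable instances, two solutions at maximum
distance can be found in polynomial time.
\item $1/(d2^d)\le\rho(\Gamma)<1$. The problem can be approximated within
$d2^d$ in polynomial time, and approximating it within $1+\varepsilon$ is
NP-hard for some $\varepsilon>0$.
\item $\rho(\Gamma)=0$. Approximating the problem within
$n^{1/3-\varepsilon}$ is NP-hard for every $\varepsilon>0$.
\end{enumerate}
In particular, if P${}\ne{}$NP, then $\MHD$ is computable in polynomial time
if and only if $\Free(\Gamma)$ is in P and $\MHD(\phi)=\fr(\phi)$ for all
instances $\phi$.
\end{theorem}

\noindent
Which of the three ranges contains $\rho(\Gamma)$ can be decided by listing
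the ternary polymorphisms. For $\rho(\Gamma)=1$ this is
Proposition~\ref{pr:one}. Furthermore, $\rho(\Gamma)>0$ holds if and only if
for all $a\ne b$ some polymorphism satisfies (\ref{eq:noconflict}). One
direction was shown above. For the other, apply this polymorphism to the
members $(a,a),(b,a),(a,b)$ of a supposed conflict relation.

\section{Classification of the HD-polynomial}\label{se:count}

\noindent
For a set $A$ of assignments, let $\HD(A)=\sum_{x,y\in A}u^{\dist(x,y)}$,
where $\dist$ is the Hamming distance. The HD-polynomial of an instance is
that of its solution set.

\begin{definition}
An operation $g:D^3\to D$ is \emph{Mal'tsev} if $g(a,a,c)=c$ and $g(a,c,c)=a$
for all $a,c$. We call it \emph{outer} if $g(a,b,c)\in\{a,c\}$ for all
$a,b,c$.
\end{definition}

\subsection{Case 1}

\noindent
The algorithm for this case uses the decomposition which Bulatov and Marx
\cite{BM10} found for cardinality constraints. We include a proof.

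\begin{propo}\label{pr:counteasy}
If $\Gamma$ has an outer Mal'tsev polymorphism $g$, then the HD-polynomial can
be computed in polynomial time.
\end{propo}

\begin{proof}
The operation $g(a,g(a,b,c),c)$ is a majority operation: whenever two
arguments are equal, it returns their value. A relation closed under a
majority operation contains every tuple which is consistent with its
projections onto at most two coordinates \cite{BP75}. For a language with such
a polymorphism, these projections of the solution set are computable in
polynomial time \cite{JCC98}. It therefore suffices to compute $\HD(A)$ for a
nonempty set $A\subseteq D^W$ which is closed under $g$ and is given by its
projections $A_v$ and $A_{vv'}$.

If $|W|=1$, then $\HD(A)=|A|+(|A|^2-|A|)u$. Otherwise join different variables
$v,v'$ by an edge when $A_{vv'}\ne A_v\times A_{v'}$. If this graph is
disconnected, then $A$ is the product of its projections onto the components,
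and we multiply their HD-polynomials.

Suppose that the graph is connected, so that $|A_v|\ge2$ for all $v$. A
congruence is an equivalence relation on $A_v$ which is preserved by $g$. It
is proper if it has at least two classes. Let $\alpha,\beta$ be proper
congruences with $a\mathrel\alpha b\mathrel\beta c$. Then $g(a,b,c)$ is
$\alpha$-equivalent to $g(b,b,c)=c$ and $\beta$-equivalent to $g(a,b,b)=a$. As
$g$ is outer, $a\mathrel\alpha c$ or $a\mathrel\beta c$. Thus
$\alpha\cup\beta$ is transitive, and changing one argument of $g$ at a time
shows that it is a congruence. It is proper, since a complete graph is not the
union of two disconnected spanning subgraphs. So each $A_v$ has a largest
proper congruence $\mu_v$.

For an edge $vv'$, the Mal'tsev identities make $A_{vv'}$ a union of at least
two rectangles $P_i\times Q_i$, where the $P_i$ partition $A_v$ and the $Q_i$
partition $A_{v'}$. Both partitions are proper congruences, and
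$P_i\mapsto Q_i$ is an isomorphism of the quotients with respect to $g$. This
isomorphism matches their largest proper congruences. Hence $\mu_v$ and
$\mu_{v'}$ induce the same partition of $A$. By connectivity, all variables
induce one partition $A^1,\ldots,A^k$, with $2\le k\le d$. Members of
different parts differ on every variable, so
$$\HD(A)=\sum_i\HD(A^i)+u^{|W|}\sum_{i\ne j}|A^i|\,|A^j|.$$
Here $|A^i|$ is the constant coefficient of $\HD(A^i)$. Each $A^i$ is closed
under $g$, and its projections are those of $A$ restricted to the appropriate
classes.

A partition step shrinks every $A_v$, and two product steps never follow each
other. So the recursion has depth at most $2d$ and at most $nd^d$ leaves.
\end{proof}

\subsection{Case 2}

\noindent
We use the hardness of counting for languages which are not strongly balanced,
in the following form.

\begin{fact}[Bulatov \cite{Bul13}; Dyer and Richerby \cite{DR13}]
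\label{fa:balance}
Consider an instance over a finite language $\Delta$, disjoint nonempty sets
$X,Y$ of its variables, assignments $\xi_0,\xi_1$ to $X$ and assignments
$\eta_0,\eta_1$ to $Y$. Let $M_{ij}$ be the number of solutions which extend
$\xi_i$ and $\eta_j$. If at least three of these four numbers are nonzero and
$M_{00}M_{11}\ne M_{01}M_{10}$, then counting solutions over $\Delta$ is
\#P-hard.
\end{fact}

\begin{propo}\label{pr:counthard}
If $\Gamma$ has no outer Mal'tsev polymorphism, then for some fixed integer
$t\ge1$ it is \#P-hard to evaluate the HD-polynomial at $u=t$.
\end{propo}

\begin{proof}
Define a language $\Gamma_t$ as follows. Its domain contains each pair
$(a,a)\in D^2$ once and $t$ copies of each pair $(a,b)$ with $a\ne b$. For
each $R\in\Gamma$, it has the relation which says that both the first and the
second components form a tuple of $R$. The number of solutions of an instance
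read over $\Gamma_t$ is the value of its HD-polynomial at $t$. Suppose that
Fact~\ref{fa:balance} applies to no $\Gamma_t$. We construct an outer Mal'tsev
polymorphism.

Work in the indicator instance, and put $s^0=\pi_1$ and $s^1=\pi_3$. Consider
a partition $X,Y,Z$ of its variables with $X$ and $Y$ nonempty. Let $A_{ij}$
be the set of solutions which agree with $s^i$ on $X$ and with $s^j$ on $Y$.
The sets $A_{00}$ and $A_{11}$ are nonempty. Call $(X,Y)$ \emph{good} if
$A_{01}$ or $A_{10}$ is nonempty. We claim that in this case both are
nonempty, and that any $v\in Z$ can be moved to $X$ or to $Y$ so that the pair
stays good.

Fix $k,l$ with $A_{kl}\ne\emptyset$. Over $\Gamma_t$, let $\xi_i$ assign
$(s^i_v,s^k_v)$ to each $v\in X$, and let $\eta_j$ assign $(s^j_v,s^l_v)$ to
each $v\in Y$, always using the first copy of a pair. Then
$$M_{ij}(t)=\sum_{x\in A_{ij}}\ \sum_{y\in A_{kl}}t^{\dist(x|_Z,\,y|_Z)}.$$
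At least three of these numbers are nonzero. So
$M_{00}M_{11}=M_{01}M_{10}$ for all integers $t\ge1$, and hence as polynomials
in $t$. Taking $k=l=0$ shows that all four sets $A_{ij}$ are nonempty. The
identity therefore holds for all four choices of $k,l$.

Let $q^{ij}_v\in\mathbb R^D$ be the distribution of $x_v$ for a uniformly
chosen $x\in A_{ij}$, and put
$\delta_v=q_v^{00}+q_v^{11}-q_v^{01}-q_v^{10}$. The logarithmic derivative of
$M_{ij}$ at $1$ is an expected distance:
$$\frac{M'_{ij}(1)}{M_{ij}(1)}=
\sum_{v\in Z}\bigl(1-\langle q^{ij}_v,q^{kl}_v\rangle\bigr).$$
So the polynomial identity gives
$\sum_{v\in Z}\langle\delta_v,q_v^{kl}\rangle=0$. Adding these four equations
with the signs $(-1)^{k+l}$ yields
$$\sum_{v\in Z}\langle\delta_v,\delta_v\rangle=0.$$
Thus $\delta_v=0$ for every $v\in Z$. The value $s^0_v$ has positive
probability under $q^{00}_v$, so some member of $A_{01}$ or of $A_{10}$ takes
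this value at $v$. In the first case move $v$ to $X$, and in the second case
move it to $Y$. The same member shows that the new pair is good. This proves
the claim.

Start with $X=\{(a,a,c):a,c\in D\}$ and $Y=\{(a,c,c):a\ne c\}$. This pair is
good, as $\pi_2\in A_{01}$. Move variables until $Z$ is empty, and take
$g\in A_{10}$. It agrees with $\pi_3$ on $X$ and with $\pi_1$ on $Y$, so it is
an outer Mal'tsev polymorphism.
\end{proof}

\subsection{Overall Complexity of the HD-polynomial}

\noindent
Propositions~\ref{pr:counteasy} and~\ref{pr:counthard} give the second
classification.

\begin{theorem}\label{th:count}
Let $\Gamma$ be a finite constraint language over a finite domain with at
least two elements. If $\Gamma$ has an outer Mal'tsev polymorphism, then the
HD-polynomial is computable in polynomial time. Otherwise computing it is
\#P-hard.
\end{theorem}

\begin{example}
Counting pairs can be hard even when both the maximum distance and the number
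of solutions are easy. Let $D=\{00,01,10,11\}$, and let $\Gamma$ consist of
the relations ``same first bit'' and ``same second bit''. Constant assignments
are solutions, so the maximum distance is always $n$. The number of solutions
is $2^{k_1+k_2}$, where $k_1$ and $k_2$ count the components of the two
constraint graphs. However, every Mal'tsev polymorphism must map $(01,00,10)$
to $11$. So none is outer, and the HD-polynomial is \#P-hard.
\end{example}

\section{Comparing with Known Methods}\label{se:compare}

\noindent
Both problems can be written as problems over the domain $D^2$, to which
general dichotomy theorems apply. The following remarks explain what those
theorems give and which of their ideas are used here.

\begin{remy}
Weighted Max Hamming Distance is a valued CSP over $D^2$. The work of Kozik
and Ochremiak \cite{KO15} and of Kolmogorov, Krokhin and Rol\'inek
\cite{KKR17}, together with the CSP dichotomy, therefore implies that it is in
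P or NP-hard. Their criterion concerns probability distributions of operations
on $D^2$. It leaves open whether any tractable language has $\rho<1$, and it
does not address constant-factor approximation.

The answer in Theorem~\ref{th:max} depends on both solutions being chosen.
Compare the problem of finding a solution farthest from a \emph{given}
assignment. For implications this is a minimum cut problem, and so it is
tractable. Yet it has trade-offs: for the constraint $v\to v'$ and the
assignment $(0,1)$, a solution can change either variable but not both.
\end{remy}

\begin{remy}
Several steps of Case~4 adapt known ideas. An averaging is a cyclic fractional
polymorphism, and Proposition~\ref{pr:gap} is a gap version of the hardness
criterion of \cite{KO15}. Turning the variables of one instance into sorts is
the lifting construction of \cite{KKR17}. That paper obtains symmetric
fractional polymorphisms of all arities for lifted languages, which would also
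imply Proposition~\ref{pr:rigid}. Thapper and \v{Z}ivn\'y \cite{TZ16} used the
minimisers of unary functions to reach two-element subsets. The choice of a
map with smallest image in Proposition~\ref{pr:approx} follows tame congruence
theory \cite{HM88}. The main new step is Proposition~\ref{pr:median} and its
application to the three pairs formed from three solutions.
\end{remy}

\begin{remy}
The counting dichotomy \cite{Bul13,DR13} applies to each language $\Gamma_t$
separately. It gives one condition for every $t$, and each condition concerns
all instances. The sum of squares in Proposition~\ref{pr:counthard} reduces
these conditions to one ternary operation on the original domain. Bulatov and
Marx \cite{BM10} showed that cardinality constraints are tractable for
languages with a majority polymorphism and a Mal'tsev polymorphism which
returns one of its arguments. Our tractable languages belong to their class.
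Their hardness result concerns the values of a single solution, and does not
cover distances between two.
\end{remy}

\section{Conclusion and Future Work}

\noindent
We classified Max Hamming Distance and the HD-polynomial for all finite
constraint languages over finite domains. Assume that P${}\ne{}$NP and that
free variables can be recognised in polynomial time. Then the maximum distance
can be computed efficiently exactly when it always equals the number of free
variables. It can be approximated within a constant factor exactly when it is
always within a constant factor of that number.

The boundary for constant-factor approximation carries over to the largest sum
of pairwise distances among $s\ge2$ solutions, with repetitions allowed. This
sum lies between $\lfloor s^2/4\rfloor\cdot\MHD$ and $\binom s2\cdot\MHD$, and
the two bounds differ by a factor of at most $2$.

The best approximation factor in case (b) of Theorem~\ref{th:max} remains
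open. The number $\rho(\Gamma)\cdot\fr(\phi)$ estimates the maximum within
$1/\rho(\Gamma)$, and we do not know whether beating this factor is always
NP-hard. It also remains to classify the problem of deciding whether two
solutions have a prescribed distance, which lies between the two problems
settled here.

\end{document}
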